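# Local Fréchet regression with clock-driven toroidal predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Fréchet regression when the toroidal predictor is read off a clock, $X_t=t\omega\in\mathbb T^d$, and the aim is to forecast. Such a design may miss most of the torus. We show that the local linear estimator nevertheless attains the rate $n^{-2/(d+4)}$ of independent sampling for every $\omega$, with a constant free of $\omega$, and we determine the minimax rate for each $\omega$. Although the torus has no boundary, the worst-case rate is only $n^{-1/(d+2)}$ for the local constant estimator and $n^{-2/(d+5)}$ for the best nonnegative weights. We also find the exact worst-case dependence on the forecast horizon and the exact logarithmic cost of not knowing $\omega$.

## 1 Introduction

Networks, distributions and directions are often recorded at regular times and vary with several cycles at once. The phases of $d$ cycles form a point of the torus $\mathbb T^d$. This point is not drawn at random: it advances by a fixed vector $\omega$ at each step.

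Im and Jeon (2026a) extended the Fréchet regression of Petersen and Müller (2019) to toroidal predictors. For independent predictors with a positive smooth density, their local constant and local linear estimators both attain the rate $n^{-2/(d+4)}$, a coincidence that they attribute to the absence of a boundary. Their application, however, forecasts taxi networks from the hour and the date, which are clock readings. Later work covers Riemannian and polyspherical predictors with a design density (Im and Jeon, 2026b; Im, 2026) and dependent responses on a lattice filling a Euclidean region (Chouaf and Liu, 2026). These results do not apply to a clock, whose orbit may be finite or may stay near a subtorus for an arbitrarily long time.

For scalar signals, Hall et al. (2000) estimated a periodic function from irregular observation times. Kulkarni and Posner (1995) and Rakhlin and Sridharan (2014) allow arbitrary designs, but bound errors accumulated over time and not the error of a given forecast. Juditsky and Nemirovski (2009) and Ostrovskii (2024) adapt to unknown frequencies for signals governed by linear recurrences. Diophantine properties determine the minimax rates in a related periodic problem (Johnstone and Raimondo, 2004), and one might expect to need a Diophantine condition here.

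In this work, we ask what local Fréchet regression achieves on a clock. We show that forecasting needs no condition on $\omega$ at all. Under two derivatives and the usual regularity of the response space, the worst-case errors over $\omega$ have the following exact orders.

| Method | Horizon | Error |
|---|---|---|
| Local constant, best bandwidth vector | $1$ | $n^{-1/(d+2)}$ |
| Best nonnegative weights | $1$ | $n^{-2/(d+5)}$ |
| Local linear, and minimax for known $\omega$ | $\tau$ | $n^{-2/(d+4)}+(\tau/n)^{2/d}$ |
| Minimax for unknown $\omega$ | $\tau$ | $(\log n/n)^{2/(d+4)}+(\tau/n)^{2/d}$ |

The first two rates arise because a clock can turn the end of the record into a boundary on the torus. The third holds because, if the clock nearly returns after $j$ steps, then it nearly returns after $2j$ steps with exactly twice the displacement. Linear extrapolation is therefore always available. To the best of our knowledge, these results are new even for scalar responses.

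Section 2 gives the setting and the estimators, and Section 3 states the results. The proofs are in the Supplementary Material. We treat complete, equally spaced records, so records with gaps, such as the Sunday subsample in the taxi analysis, are not covered.

## 2 Problem setting and estimators

### 2.1 Problem setting

Identify $\mathbb T^d$ with $(\mathbb R/2\pi\mathbb Z)^d$. Let $|\cdot|$ be the maximum norm on $\mathbb R^d$. For $u\in\mathbb T^d$, let $\langle u\rangle$ be its representative in $[-\pi,\pi)^d$ and put $\|u\|:=|\langle u\rangle|$. The same notation is used for a single angle.

Let $(\mathbb M,d_{\mathbb M})$ be a compact metric space of diameter at most one. We observe $Y_1,\dots,Y_n\in\mathbb M$, where $Y_t$ has law $P_{X_t}$ and $X_t=t\omega$. Define
$$M_\oplus(x,y):=\int d_{\mathbb M}^2(z,y)\,P_x(dz),\qquad m_\oplus(x):=\operatorname*{argmin}_{y\in\mathbb M}M_\oplus(x,y).$$
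For a horizon $1\le\tau\le n$, put $T:=n+\tau$. The error of a forecast $\hat m$ is
$$\mathcal E(\hat m):=\big\{\mathbb E\,d_{\mathbb M}^2(\hat m,m_\oplus(X_T))\big\}^{1/2}.$$

The available lags form the set $J:=\{\tau,\dots,\tau+n-1\}$. We write $\theta_j:=\langle-j\omega\rangle$, so that $X_{T-j}=X_T+\theta_j$. The clock enters the rates through its number of returns,
$$N_m(\mathbf r):=\#\{j\in\mathbb Z\cap[0,m]:\|j\omega_\ell\|\le r_\ell\text{ for all }\ell\}.$$
We write $N_m(r)$ when all $r_\ell$ equal $r$.

**Example 2.1.** If $\omega_1+\dots+\omega_d=1/n$ and $\tau=1$, then the coordinates of $\theta_j$ sum to $-j/n$ modulo $2\pi$. Near $X_T$, the whole design lies on one side of a hyperplane.

**Example 2.2.** Let $q_1=2$, $q_{i+1}=2^{q_i}$ and $\omega=2\pi\sum_{i\ge1}\mathbf e_i/q_i$, where $\mathbf e_i$ runs cyclically through the standard basis of $\mathbb R^d$. This construction is in the spirit of the singular vectors of Khintchine (1926). The orbit is dense, but it is nearly one-dimensional at every sample size.

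### 2.2 Local polynomial estimators

For deterministic weights $w=(w_j)_{j\in J}$, let $\hat m_w$ be any measurable minimizer over $\mathbb M$ of
$$\hat M_w(y):=\sum_{j\in J}w_j\,d_{\mathbb M}^2(Y_{T-j},y).$$
For a bandwidth vector $\mathbf h$, the toroidal product kernel is
$$K_j:=\prod_{\ell=1}^dL\Big(\frac{1-\cos\theta_{j\ell}}{h_\ell^2}\Big).$$
The estimator $\hat m_{\mathbf h,s}$ of degree $s\ge0$ uses the weights, supported on $\{j:K_j>0\}$, that minimize $\sum_jw_j^2/K_j$ subject to
$$\sum_jw_jQ(\theta_j)=Q(0)\quad\text{for every polynomial $Q$ of degree at most $s$}.\tag{2.1}$$

**Remark 2.1.** By orthogonality, a solution of (2.1) of the form $w_j=K_jQ_0(\theta_j)$ with $\deg Q_0\le s$ is the minimizer. Hence $\hat m_{\mathbf h,0}$ and $\hat m_{\mathbf h,1}$ are the estimators of Im and Jeon (2026a) whenever theirs are defined. The present form also allows a singular moment matrix.

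### 2.3 Estimator for an unknown clock

Put $k:=s+1$, and let $\delta_j$ be the unit weight at lag $j$. For a finite nonempty set $B$ of positive integers, define the averaged Richardson extrapolation filter
$$v_B:=\frac1{\#B}\sum_{j\in B}\sum_{i=1}^k(-1)^{i-1}\binom ki\delta_{i\cdot j}.$$
For $s=1$, this is the average of $2\delta_j-\delta_{2j}$. Let $\mathcal B$ consist of the nonempty sets
$$\{j\in\mathbb Z:\tau\le j\le n/(2k),\ \|j\xi\|\le r\},\qquad \xi\in(2\pi n^{-2}\mathbb Z)^d,\quad r\in\{1/n,2/n,\dots,4\}.$$
There are at most $4n^{2d+1}$ of them. Let $\mathbb M_n$ be a smallest $1/n$-net of $\mathbb M$, and let $[F]$ be the Lipschitz constant of a function $F$ on $\mathbb M_n$. With $\Gamma$ from Condition D1 below, define
$$\Lambda:=\log\{4n\,\#\mathcal B\,(\#\mathbb M_n)^2\},\qquad V_B:=4^k\sqrt{8\Gamma\Lambda/\#B},$$
$$D(B):=\max_{B'\in\mathcal B}\big([\hat M_{v_B*v_{B'}}-\hat M_{v_{B'}}]-2V_{B'}\big)_+,$$
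where $*$ denotes convolution. All these filters are supported in $J$.

Let $\hat B$ minimize $D(B)+2V_B$, and let $\hat m^{\rm ad}$ minimize $\hat M_{v_{\hat B}}$ over $\mathbb M_n$. If $\mathcal B$ is empty, $\hat m^{\rm ad}$ is arbitrary. The selection rule is that of Goldenshluger and Lepski (2011). It applies here because filters in time commute even when they come from different clocks.

## 3 Asymptotic theory

Throughout, $c$ and $C$ are positive constants depending only on $d$, $s$, $L$, $\mathbb M$ and the constants in the conditions. They never depend on $n$, $\tau$, $\mathbf h$ or $\omega$. The same applies to the constants in $\asymp$, and $n$ is assumed to exceed a constant of this kind.

### 3.1 Rate of convergence

We begin with the kernel condition of Im and Jeon (2026a) and a condition on serial dependence.

**Condition L.** The function $L:[0,\infty)\to[0,\infty)$ is nonincreasing, and $0<\int_0^\infty L(r^2)r^i\,dr<\infty$ for all integers $i\ge0$.

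**Condition D1.** There is $\Gamma\ge1$ such that, for all bounded measurable $f_1,\dots,f_n$,
$$\mathbb E\exp\Big(\sum_t\{f_t(Y_t)-\mathbb Ef_t(Y_t)\}\Big)\le\exp\Big(\frac\Gamma2\sum_t\|f_t\|_\infty^2\Big).$$

Independent responses satisfy Condition D1 with $\Gamma=1$ by Hoeffding's lemma. By Hölder's inequality, $m$-dependent responses satisfy it with $\Gamma=m+1$. For the next condition, write $G_{y,y'}(x):=M_\oplus(x,y)-M_\oplus(x,y')$.

**Condition D2.** There are $\gamma,A>0$ such that, for all $x,y,y'$, some polynomial $Q$ of degree less than $\gamma$ satisfies
$$|G_{y,y'}(x+\theta)-Q(\theta)|\le A\,d_{\mathbb M}(y,y')\,|\theta|^\gamma,\qquad\theta\in\mathbb R^d.$$

The smoothness of the conditional densities assumed by Im and Jeon (2026a) implies Condition D2 with $\gamma=2$. The next two conditions are uniform versions of their growth and entropy conditions. We impose no growth condition on a smoothed objective.

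**Condition M1.** There are $C_\oplus>0$ and $\beta>1$ such that, for all $x$ and $y$,
$$M_\oplus(x,y)-M_\oplus(x,m_\oplus(x))\ge C_\oplus\,d_{\mathbb M}(y,m_\oplus(x))^\beta.$$

**Condition M2.** There are $C_{\mathbb M}>0$ and $\alpha\in(0,1]$ such that the covering numbers of closed balls satisfy
$$\int_0^1\sqrt{\log\mathcal N(\delta u,B_{\mathbb M}(y,\delta))}\,du\le C_{\mathbb M}\,\delta^{\alpha-1},\qquad y\in\mathbb M,\ 0<\delta\le1.$$

**Theorem 3.1.** *Assume Conditions L, D1, D2, M1 and M2, and let $s+1\ge\gamma$. There is a constant $C_*$ such that, for every $\omega$ and every $\mathbf h\in(0,1]^d$ with $N_n(\mathbf h)\ge C_*\tau$, the estimator $\hat m_{\mathbf h,s}$ is well defined and*
$$\mathcal E(\hat m_{\mathbf h,s})\le C\Big\{|\mathbf h|^{\frac\gamma{\beta-1}}+N_n(\mathbf h)^{-\frac1{2(\beta-\alpha)}}\Big\}.$$
*Moreover, $N_n(\mathbf h)\ge10^{-d}\,n\prod_\ell h_\ell$ for every $\omega$.*

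With $\gamma=2$ and $s=1$, the rate that Im and Jeon (2026a) obtained under independent sampling therefore holds on every clock, with no restriction on the ratios of the bandwidths.

### 3.2 Minimax rates

From now on, we assume Conditions L and M2, take $\alpha=1$ and $\beta=2$, and add one condition. Our lower bounds concern this case only.

**Condition M3.** There are $\lambda>0$ and $\sigma:[0,1]\to\mathbb M$ with $d_{\mathbb M}(\sigma(u),\sigma(u'))=\lambda|u-u'|$. Every law on $\{\sigma(0),\sigma(1)\}$ with both masses at least $1/4$ satisfies the inequality in Condition M1.

For small enough $C_\oplus$, these requirements hold for nontrivial compact convex Euclidean sets, including spaces of graph Laplacians. They also hold for compact Riemannian manifolds, with $\sigma$ a short geodesic.

Let $\mathcal P$ be the class of models satisfying Conditions D1, D2 and M1 with fixed constants. Define
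$$R_{n,\tau}(\omega):=\inf_{\hat m}\sup_{\mathcal P}\mathcal E(\hat m),\qquad h_n(\omega):=\min\{h>0:h^{2\gamma}N_n(h)\ge1\},$$
where $\hat m$ may depend on $\omega$. The minimum exists by right continuity. It is at most one, and at most $Cn^{-1/(2\gamma+d)}$ by Theorem 3.1. Balance equations of this type are familiar from degenerate designs on the line (Gaïffas, 2005).

**Theorem 3.2.** *(i) For every $\omega$ and every $\tau\le h_n(\omega)^{-2\gamma}/C_*$,*
$$R_{n,\tau}(\omega)\asymp h_n(\omega)^\gamma.$$
*This rate is attained by $\hat m_{\mathbf h,s}$ with $s+1\ge\gamma$ and all bandwidths equal to $h_n(\omega)$.*

*(ii) For all $1\le\tau\le n$,*
$$\sup_\omega R_{n,\tau}(\omega)\asymp n^{-\gamma/(2\gamma+d)}+(\tau/n)^{\gamma/d}.$$

Thus the classical rate is guaranteed on all clocks exactly for horizons $\tau=O(n^{2\gamma/(2\gamma+d)})$. Within this range, resonance can only help. For a fixed horizon, part (i) gives the following rates:

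- $n^{-1/2}$ for a periodic clock;
- $n^{-\gamma/(2\gamma+d)}$ for almost every clock, by (B.1) below;
- $O((\log n/n)^{\gamma/(2\gamma+1)})$ for the dense clock of Example 2.2, in every dimension (see Section A.4).

### 3.3 Nonnegative weights

Negative weights can destroy the convexity of a Fréchet objective (see Im and Jeon, 2026b), so it is useful to know the cost of avoiding them. Let $\gamma=2$ and $\tau=1$, and define
$$R_n^{\rm LC}(\omega):=\inf_{\mathbf h}\sup_{\mathcal P}\mathcal E(\hat m_{\mathbf h,0}),\qquad R_n^+(\omega):=\inf_w\sup_{\mathcal P}\mathcal E(\hat m_w).$$
The first infimum is over all $\mathbf h\in(0,\infty)^d$ for which the estimator is defined. The second is over all deterministic probability vectors on $J$. Both choices may depend on $\omega$.

**Theorem 3.3.** *It holds that*
$$\sup_\omega R_n^{\rm LC}(\omega)\asymp n^{-1/(d+2)},\qquad\sup_\omega R_n^+(\omega)\asymp n^{-2/(d+5)}.$$
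*Moreover, for every fixed $\omega$ in a dense $G_\delta$ subset of $\mathbb T^d$, there are infinitely many $n$ for which $R_n^{\rm LC}(\omega)\ge n^{-1/(d+2)}/\log n$ and $R_n^+(\omega)\ge n^{-2/(d+5)}/\log n$.*

Compared with $n^{-2/(d+4)}$, local constant estimation doubles the dimension, whereas nonnegativity itself costs exactly one dimension. The unfavorable clocks are topologically generic but have measure zero; see Remark B.1.

### 3.4 Unknown clock

**Theorem 3.4.** *Let $s+1\ge\gamma$. For every $\omega$ and every $h\in[1/n,1]$ with $N_n(h)\ge C\tau$,*
$$\sup_{\mathcal P}\mathcal E(\hat m^{\rm ad})\le C\Big\{h^\gamma+\sqrt{\log n/N_n(h)}\Big\}.\tag{3.1}$$
*Moreover, for forecasts that do not depend on $\omega$ and all $1\le\tau\le n$,*
$$\inf_{\hat m}\sup_\omega\sup_{\mathcal P}\mathcal E(\hat m)\asymp(\log n/n)^{\gamma/(2\gamma+d)}+(\tau/n)^{\gamma/d},$$
*and $\hat m^{\rm ad}$ attains this rate.*

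The estimator uses neither $\omega$, $A$ nor $\gamma$, and $\omega$ need not be identifiable. The logarithm is necessary even when $A$ and $\gamma$ are known.

---

# Supplementary Material

Part A treats a known clock, Part B treats nonnegative weights, and Part C treats an unknown clock.

First, we collect some notation. Let $b(w)$ be the least $b$ such that
$$\Big|\sum_jw_jG_{y,y'}(x-j\omega)-G_{y,y'}(x)\Big|\le b\,d_{\mathbb M}(y,y')\quad\text{for all }x,y,y'.$$
Put $Z_w:=\hat M_w-\mathbb E\hat M_w$. Since $y\mapsto d_{\mathbb M}^2(z,y)$ is $2$-Lipschitz, Condition D1 and Chernoff's bound give
$$\mathbb P\{|Z_w(y)-Z_w(y')|>u\,d_{\mathbb M}(y,y')\}\le2\exp\{-u^2/(8\Gamma\|w\|_2^2)\}.\tag{S.1}$$
Each map $j\mapsto ij$ is injective, so the triangle inequality gives
$$\|v_B\|_1\le2^k,\qquad\|v_B\|_2\le2^k(\#B)^{-1/2}.\tag{S.2}$$
Finally, $k$-th differences annihilate polynomials $Q$ of degree at most $s$, so that
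$$\sum_{i=1}^k(-1)^{i-1}\binom kiQ(i\theta)=Q(0).\tag{S.3}$$

## A Proofs of Theorems 3.1 and 3.2

### A.1 Lemmas for the proofs

The first lemma contains the standard pigeonhole bounds for Bohr sets (cf. Tao and Vu, 2006, Section 4.4).

**Lemma A.1.** *(i) If $\mathbf r\in(0,\pi]^d$, then $N_m(\mathbf r)\ge m\prod_\ell(r_\ell/10)$. (ii) For positive integers $a$ and $a'$, it holds that $N_{am}(a'\mathbf r)\le a(2a')^dN_m(\mathbf r)$.*

*Proof.* Suppose that $E\subset\mathbb Z$ lies in an interval of length $m$, and that $\{j\omega_\ell:j\in E\}$ lies in an arc of length $r_\ell$ for each $\ell$. Subtracting $\min E$ shows that $\#E\le N_m(\mathbf r)$. The set $\mathbb Z\cap[0,m]$ is covered by $\prod_\ell\lceil2\pi/r_\ell\rceil\le\prod_\ell(10/r_\ell)$ such sets, which gives (i). The set counted by $N_{am}(a'\mathbf r)$ is covered by $a(2a')^d$ of them, which gives (ii). ∎

The next lemma takes the place of the usual convergence of the moment matrix, which can fail on a clock. Bounding least squares weights through a competing solution of (2.1) is a device from moving least squares (Wendland, 2001). Here the competitor comes from multiples of return times.

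**Lemma A.2.** *Fix $s\ge0$ and $\gamma>0$. If $\mathbf h\in(0,1]^d$ and $N:=N_n(\mathbf h)\ge C_*\tau$, then the weights of $\hat m_{\mathbf h,s}$ exist and satisfy*
$$\|w\|_2^2\le C/N,\qquad\sum_j|w_j||\theta_j|^\gamma\le C|\mathbf h|^\gamma.$$

*Proof.* Put $\rho_j:=\max_\ell|\theta_{j\ell}|/h_\ell$. By Condition L, we have $L(a^2)>0$ for some $a\in(0,1]$, and $L$ decays faster than any power. Since $2u^2/\pi^2\le1-\cos u\le u^2/2$ on $[-\pi,\pi]$,
$$K_j\ge c\ \text{ if }\rho_j\le a,\qquad K_j\le C(1+\rho_j)^{-2\gamma-d-1}\ \text{ for all }j.$$
As $J\subset[0,2n]$, Lemma A.1(ii) gives $\#\{j\in J:\rho_j\le2^i\}\le C2^{id}N$ for $i\ge0$. Summing over dyadic shells, we get
$$\sum_jK_j\rho_j^{2\gamma}\le CN.\tag{A.1}$$

Let $B:=\{j:\tau\le j\le n/k,\ \rho_j\le a/k\}$. By Lemma A.1(ii), $\#B\ge cN-\tau\ge cN/2$ when $C_*$ is large. For $j\in B$ and $1\le i\le k$, we have $ij\in J$ and $|i\theta_j|\le1<\pi$. Hence the lag $ij$ has displacement exactly $i\theta_j$, and its kernel value is at least $c$.

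By (S.3), the filter $v_B$ satisfies (2.1). The minimizer $w$ therefore exists, and (S.2) gives
$$\sum_jw_j^2/K_j\le C\|v_B\|_2^2\le C/N.$$
The first bound follows because $K_j\le L(0)^d$. The second follows from $|\theta_j|\le|\mathbf h|\rho_j$, the Cauchy–Schwarz inequality and (A.1). ∎

The passage from weights to Fréchet means is the usual peeling argument.

**Lemma A.3.** *Under Conditions D1, M1 and M2, all nonzero deterministic weights satisfy*
$$\mathcal E(\hat m_w)\le C\{b(w)^{1/(\beta-1)}+\|w\|_2^{1/(\beta-\alpha)}\}.$$

*Proof.* Write $y_*:=m_\oplus(X_T)$, $\Delta:=d_{\mathbb M}(\hat m_w,y_*)$ and
$$S(\delta):=\sup_{y\in B_{\mathbb M}(y_*,\delta)}|Z_w(y)-Z_w(y_*)|.$$
We use Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). For a process whose increments have sub-Gaussian norm at most $\varsigma\,d_{\mathbb M}$, it bounds the oscillation on a set $E$ by
$$C\varsigma\Big\{\int_0^\infty\sqrt{\log\mathcal N(r,E)}\,dr+u\operatorname{diam}E\Big\}$$
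with probability at least $1-2e^{-u^2}$. By (S.1) and Condition M2, it follows that $\mathbb ES(\delta)^p\le C_p(\|w\|_2\delta^\alpha)^p$ for all $p\ge1$ and $\delta>0$.

Since $\hat M_w(\hat m_w)\le\hat M_w(y_*)$, Condition M1 gives
$$C_\oplus\Delta^\beta\le b(w)\Delta+S(\Delta).$$
Put $\delta_0:=(2b(w)/C_\oplus)^{1/(\beta-1)}+\|w\|_2^{1/(\beta-\alpha)}$. For $\delta\ge\delta_0$, the event $\delta<\Delta\le2\delta$ implies $S(2\delta)\ge C_\oplus\delta^\beta/2$. Markov's inequality with $p(\beta-\alpha)\ge3$ bounds its probability by $C(\delta_0/\delta)^3$. Summing over $\delta=2^i\delta_0$ gives $\mathbb E\Delta^2\le C\delta_0^2$. ∎

For the lower bounds, we use *binary models*. Given $g:\mathbb T^d\to[1/4,3/4]$, let the responses be independent, with $Y_t=\sigma(1)$ with probability $g(X_t)$ and $Y_t=\sigma(0)$ otherwise. This model belongs to $\mathcal P$ if $g$ has, at every point, a polynomial approximation of degree less than $\gamma$ with remainder at most $(A/4)|\theta|^\gamma$.

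For $u\in[0,1]$ and $r=d_{\mathbb M}(y,\sigma(0))$, the triangle inequality gives
$$(1-u)r^2+u\,d_{\mathbb M}^2(y,\sigma(1))\ge(r-\lambda u)^2+\lambda^2u(1-u).\tag{A.2}$$
The left side equals $\lambda^2u(1-u)$ at $y=\sigma(u)$. Thus $\sigma(u)$ is a minimizer, and every minimizer has $r=\lambda u$. In particular, $m_\oplus=\sigma\circ g$.

**Lemma A.4.** *Let $h\le1$ and $J_\omega:=\{j\in J:\|j\omega\|\le h\}$. Let $\omega,\omega'$ be independent draws from a law $\Pi$. There is a constant $\kappa_0$ such that, if $0<\kappa\le\kappa_0$ and*
$$\mathbb E\exp\{4\kappa^2h^{2\gamma}\,\#(J_\omega\cap J_{\omega'})\}\le2,\tag{A.3}$$
*then every function of $Y_1,\dots,Y_n$ has error at least $\lambda\kappa h^\gamma/4$ for some model in $\mathcal P$ and some clock in the support of $\Pi$.*

*Proof.* Fix a smooth $\varphi$ supported in $[-1,1]^d$ with $0\le\varphi\le\varphi(0)=1$. Compare $g\equiv1/2$ with the $\Pi$-mixture of the binary models
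$$g_\omega(x)=\tfrac12+\kappa h^\gamma\varphi(\langle x-T\omega\rangle/h).$$
By scaling, these belong to $\mathcal P$ for small $\kappa_0$. They share the target $\sigma(1/2+\kappa h^\gamma)$, which is at distance $\lambda\kappa h^\gamma$ from the null target $\sigma(1/2)$.

The likelihood ratios of the Bernoulli laws with means $1/2+u$ and $1/2+u'$, relative to mean $1/2$, have inner product $1+4uu'$. Hence (A.3) bounds the $\chi^2$-divergence of the mixture from the null by $1$, and their total variation distance by $1/2$. Under one of the two laws, any forecast is therefore at distance at least $\lambda\kappa h^\gamma/2$ from the target with probability at least $1/4$. ∎

### A.2 Proof of Theorem 3.1

The polynomial in Condition D2 has degree at most $s$ and satisfies $Q(0)=G_{y,y'}(x)$. Hence (2.1) gives $b(w)\le A\sum_j|w_j||\theta_j|^\gamma$. The theorem follows from Lemmas A.1–A.3. ∎

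### A.3 Proof of Theorem 3.2

The upper bound in (i) is Theorem 3.1, because $N_n(h_n)\ge h_n^{-2\gamma}\ge C_*\tau$. For the lower bound, take $h=h_n/2$. Then
$$\#J_\omega\le N_{2n}(h)\le2^{d+1}N_n(h)<2^{d+1}h^{-2\gamma}.$$
Lemma A.4 applies with a point mass $\Pi$ and a small constant $\kappa$.

For the upper bound in (ii), use Theorem 3.1 with $h=\max\{n^{-1/(2\gamma+d)},10(C_*\tau/n)^{1/d}\}$. If $h>1$, the bound is trivial.

For the first term of the lower bound, take $h=n^{-1/(2\gamma+d)}$. If $\omega$ is uniform, then so is $j\omega$ for each $j\ge1$, and $\mathbb E\,\#J_\omega=n(h/\pi)^d\le h^{-2\gamma}$. Some clock thus has $\#J_\omega\le h^{-2\gamma}$, and Lemma A.4 applies to it.

For the second term, put $q:=4(n/\tau)^{1/d}$ and $\omega_\ell:=2\pi/(\tau q^\ell)$. Every $j\in J$ satisfies $\tau\le j\le2n\le\tau q^d/2$. For the least $\ell\ge1$ with $j\le\tau q^\ell/2$, we have $j\omega_\ell\in[\pi/q,\pi]$. So $J_\omega$ is empty for $h=1/q$, and Lemma A.4 gives the lower bound $c(\tau/n)^{\gamma/d}$. ∎

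### A.4 Verification of Example 2.2

Suppose that $\mathbf z^\top\omega\in2\pi\mathbb Z$ for a nonzero $\mathbf z\in\mathbb Z^d$. Take a large $i$ with $\mathbf z^\top\mathbf e_i\ne0$. Then $q_{i-1}\sum_{i'\ge i}\mathbf z^\top\mathbf e_{i'}/q_{i'}$ is a nonzero integer of modulus less than one, which is impossible. By Kronecker's theorem, the orbit is dense.

Given $n$, choose $i$ with $q_i\le n^2<q_{i+1}$, so that $q_{i-1}\le2\log_2n$. For a multiple $j\le n$ of $q_{i-1}$, the point $j\omega$ is within $4\pi/n$ of $2\pi j\mathbf e_i/q_i$. Lemma A.1(i) in dimension one gives $N_n(h)\ge cnh/\log n$ for $8\pi/n\le h\le1$. Hence $h_n(\omega)\le C(\log n/n)^{1/(2\gamma+1)}$.

## B Proof of Theorem 3.3

Here $\gamma=2$ and $J=\{1,\dots,n\}$. We use the following theorem of Schmidt (1964). For each $d'\ge1$ and almost every $\xi\in\mathbb T^{d'}$,
$$\sup_I\Big|\#\{1\le j\le m:j\xi\in I\}-\frac{m\operatorname{vol}(I)}{(2\pi)^{d'}}\Big|=O\big((\log m)^{d'+2}\big),\tag{B.1}$$
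where $I$ ranges over products of arcs.

Put $\nu:=1/(2d+4)$. For a positive integer $q$, let $U(n,q)$ be the set of clocks with the following two properties.

(a) $q\sum_\ell\omega_\ell\equiv\eta\pmod{2\pi}$ for some $\eta\in(1/(2n),1/n)$.

(b) For every index $a\in\{1,\dots,d\}$ and all $m,r_\ell\ge0$,
$$\#\{j\in J:j\le m,\ \|j\omega_\ell\|\le r_\ell\text{ for }\ell\ne a\}<m\prod_{\ell\ne a}r_\ell+n^\nu.$$

Property (a) creates a boundary as in Example 2.1, and property (b) excludes other resonances. Empty products equal one.

### B.1 Lemmas for the proof

**Lemma B.1.** *Each $U(n,q)$ is open, and $U(n,1)$ is nonempty for large $n$. For every nonempty open set $O$, there is $q$ such that $O$ meets $U(n,q)$ for all large $n$.*

*Proof.* In (b), it suffices to consider integers $m\le n$ and radii $r_\ell\in[0,\pi]$. The count is upper semicontinuous in $(\omega,\mathbf r)$, so compactness gives openness.

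Choose a point of $O$ whose coordinates sum to a rational multiple $2\pi i/q$ of $2\pi$. Draw $\omega$ uniformly from the coset $\{\sum_\ell\omega_\ell=2\pi i/q+3/(4nq)\}$. Then (a) holds, and $\mathbb P(\omega\in O)$ is bounded away from zero for large $n$. Any $d-1$ coordinates of $\omega$ are uniform on $\mathbb T^{d-1}$, so (B.1) shows that (b) holds with probability tending to one. For $d=1$, (b) is automatic. For $O=\mathbb T^d$, we may take $q=1$. ∎

In the next three lemmas, $\omega\in U(n,q)$, and both the constants and the threshold for $n$ may depend on $q$.

**Lemma B.2.** *If $w$ is a probability vector and $R:=\sup_{\mathcal P}\mathcal E(\hat m_w)$, then*
$$\|w\|_2\le CR,\qquad\sum_jw_j|\theta_j|^2\le CR,\qquad\sum_jw_j\,j\le CRn.$$

*Proof.* In a binary model, (A.2) gives $d_{\mathbb M}(\hat m_w,m_\oplus(X_T))\ge\lambda|\hat u-g(X_T)|$, where $\hat u:=\sum_jw_j\mathbf 1\{Y_{T-j}=\sigma(1)\}$. For $g\equiv1/2$, the variance of $\hat u$ is $\|w\|_2^2/4$, which gives the first bound.

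The other two follow from the bias of $\hat u$ under
$$g(X_T+\theta)=\tfrac12+c\sum_\ell(1-\cos\theta_\ell)\quad\text{and}\quad g(X_T+\theta)=\tfrac12-c\sin\Big(q\sum_\ell\theta_\ell\Big).$$
Indeed, the first function is at least $1/2+2c|\theta_j|^2/\pi^2$ at lag $j$. By (a), the second equals $1/2+c\sin(j\eta)\ge1/2+cj/(4n)$. ∎

**Lemma B.3.** *It holds that $R_n^+(\omega)\ge cn^{-2/(d+5)}$.*

*Proof.* Let $w$ and $R$ be as in Lemma B.2. By Markov's inequality, $w$ puts mass at least $1/2$ on $\{j:j\le CRn,\ |\theta_j|^2\le CR\}$. By (b), this set has at most $CnR^{(d+1)/2}+n^\nu$ elements. The Cauchy–Schwarz inequality and $\|w\|_2\le CR$ give
$$1\le C\big(nR^{(d+5)/2}+n^\nu R^2\big).$$
The claim follows because $\nu/2\le2/(d+5)$. ∎

**Lemma B.4.** *It holds that $R_n^{\rm LC}(\omega)\ge cn^{-1/(d+2)}$.*

*Proof.* Put $\epsilon:=n^{-1/(d+2)}$ and $p_0:=\epsilon^{-7/4}/n$. Note that $n\epsilon^d=\epsilon^{-2}$ and $n^\nu=\epsilon^{-1/2}$. Define $S:=S_1\cup S_2$, where
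$$S_1:=\{j\in J:\|j\omega\|\le\epsilon\},\qquad S_2:=\Big\{j\in J:\min_a\prod_{\ell\ne a}\|j\omega_\ell\|\le p_0\Big\}.$$

We first prove that $\#S\le C\epsilon^{-2}$. If $j\in S_1$, then (a) gives $j\eta\le qd\epsilon$, so $j\le2qd\epsilon n$. By (b), $\#S_1\le C\epsilon^{-2}$.

The set $S_2$ is empty for $d=1$. For $d\ge2$ and $j\in S_2$, round each factor of the minimizing product up to the set $\{2^i/n:i\ge0\}$. The rounded product is at most $2^{d-1}p_0$ if no factor is below $1/n$, and at most $C/n\le Cp_0$ otherwise. There are at most $C(\log n)^{d-1}$ rounded vectors, so (b) gives
$$\#S_2\le C(\log n)^{d-1}(np_0+n^\nu)\le C\epsilon^{-2}.$$

Next, for $\mathbf r\in[0,\pi]^d$, let $B_{\mathbf r}:=\{j\in J:\|j\omega_\ell\|\le r_\ell\text{ for all }\ell\}$. We prove that
$$B_{\mathbf r}\not\subset S\quad\Longrightarrow\quad\frac1{\#B_{\mathbf r}}\sum_{j\in B_{\mathbf r}}j\ge c\epsilon n.\tag{B.2}$$
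Let $r_a$ be the largest radius and put $p:=\prod_{\ell\ne a}r_\ell$. If $B_{\mathbf r}\not\subset S$, then $r_a>\epsilon$ and $p>p_0$.

Apply Lemma A.1(i) to the clock $(q\omega_\ell)_{\ell\ne a}$. It yields at least $c\epsilon np-1$ integers $1\le i\le\epsilon n/(qd)$ for which $j=qi$ satisfies $\|j\omega_\ell\|\le r_\ell/d$ for all $\ell\ne a$. For these $j$, property (a) gives $j\omega_a\equiv i\eta-\sum_{\ell\ne a}j\omega_\ell$, and hence
$$\|j\omega_a\|\le\epsilon/d+(d-1)r_a/d\le r_a.$$
Since $\epsilon np>\epsilon^{-3/4}$, we obtain $\#B_{\mathbf r}\ge c_1\epsilon np\ge4n^\nu$ for some $c_1>0$ and all large $n$. By (b), fewer than $c_1\epsilon np/4+n^\nu\le\#B_{\mathbf r}/2$ elements of $B_{\mathbf r}$ are at most $c_1\epsilon n/4$. This proves (B.2).

Finally, each factor of $K_j$ is a nonnegative nonincreasing function of $\|j\omega_\ell\|$. On the finitely many values that occur, it is a nonnegative combination of indicators of intervals $[0,r]$. For every $\mathbf h$, the weight vector $w=(K_j/\sum_iK_i)_j$ is therefore a mixture of uniform distributions on nonempty sets $B_{\mathbf r}$.

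If the sets contained in $S$ carry at least half of the mixture, then $\|w\|_2^2\ge1/(4\#S)\ge c\epsilon^2$. Otherwise, (B.2) gives $\sum_jw_jj\ge c\epsilon n$. In both cases, Lemma B.2 completes the proof. ∎

### B.2 Proof of Theorem 3.3

The lower bounds follow from Lemmas B.1, B.3 and B.4 with $q=1$. For each $q$, choose $n_q$ so that, for $n\ge n_q$, Lemmas B.3 and B.4 apply with constants exceeding $1/\log n$. By Lemma B.1 and Baire's theorem,
$$\bigcap_{i\ge1}\ \bigcup_{q\ge1}\ \bigcup_{n\ge\max(i,n_q)}U(n,q)$$
is a dense $G_\delta$ set, and it has the stated property.

Now we prove the upper bounds. Taking $\theta=2\pi\mathbf e_\ell$ in Condition D2 and using periodicity, we get
$$|\nabla G_{y,y'}|\le2\pi A\,d_{\mathbb M}(y,y').\tag{B.3}$$
So Condition D2 also holds with $\gamma=1$ and another constant. Theorem 3.1 with $s=0$ and $h=n^{-1/(d+2)}$ gives the bound for $R_n^{\rm LC}$.

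For $R_n^+$, put $\epsilon:=n^{-2/(d+5)}$, so that $n\epsilon^{(d+1)/2}=\epsilon^{-2}$. Let $u$ be a Euclidean unit vector. Cover $[-\pi,\pi)^d$ by at most $C_1\epsilon^{-(d+1)/2}$ rectangular cells, each with one side of length $\epsilon$ parallel to $u$ and the other sides of length $\sqrt\epsilon$. Here $C_1$ depends only on $d$.

Some cell contains $\langle-t\omega\rangle$ for at least $\epsilon^{-2}/C_1$ integers $t\in[0,n]$. Its diameter is less than $\pi$. Subtracting the least such $t$ from the others, we obtain at least $\epsilon^{-2}/(2C_1)$ lags $j\in J$ with
$$|\theta_j|^2\le d\epsilon,\qquad|u^\top\theta_j|\le\epsilon.$$

Let $W$ be the set of probability vectors supported on $\{j\in J:|\theta_j|^2\le d\epsilon\}$ with $\|w\|_2^2\le2C_1\epsilon^2$. The uniform distribution on the lags just found belongs to $W$. Thus the compact convex set $H:=\{\sum_jw_j\theta_j:w\in W\}$ contains, for every unit vector $u$, a point $\mu$ with $u^\top\mu\le\epsilon$.

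Let $\mu_0$ be the point of $H$ nearest to the origin. If $\mu_0\ne0$, then $u=\mu_0/\|\mu_0\|_2$ satisfies $u^\top\mu\ge\|\mu_0\|_2$ throughout $H$. Hence $\|\mu_0\|_2\le\epsilon$. For a vector $w\in W$ with mean $\mu_0$, Condition D2 and (B.3) give $b(w)\le C\epsilon$. Lemma A.3 now gives $R_n^+(\omega)\le C\epsilon$. ∎

**Remark B.1.** For almost every $\omega$, the local constant estimator does attain $n^{-2/(d+4)}$. Let $I$ be a symmetric box. Apply (B.1) to $I\cap\{\theta_\ell>t\}$ and $I\cap\{\theta_\ell<-t\}$, subtract, and integrate over $t$. This gives $|\sum_{\theta_j\in I}\theta_j|=O((\log n)^{d+2})$, uniformly in $I$. The kernel is a mixture of indicators of such boxes with total mass $L(0)^d$, so the same bound holds for $|\sum_jK_j\theta_j|$. For $h=n^{-1/(d+4)}$, we have $\sum_jK_j\ge ch^{-4}$, so the linear part of the bias is $o(h^2)$. Lemmas A.2 and A.3 then give the claim.

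## C Proof of Theorem 3.4

### C.1 Upper bound

Condition M2 with $\alpha=1$ implies that every ball is covered by a bounded number of balls of half its radius. Hence $\#\mathbb M_n\le n^C$ and $\Lambda\le C\log n$.

Choose a grid point $\xi$ with $\|\xi-\omega\|\le\pi/n^2$ and a grid radius $r\in[h+2/n,h+3/n]$. Let $B^*$ be the corresponding set of lags. It contains every $j\in[\tau,n/(2k)]$ with $\|j\omega\|\le h$, and all its elements satisfy $\|j\omega\|\le6h$. By Lemma A.1(ii) and $N_n(h)\ge C\tau$, we have $\#B^*\ge cN_n(h)$. Since $x-ij\omega=x+i\theta_j$ on the torus, Condition D2 and (S.3) give $b^*:=b(v_{B^*})\le Ch^\gamma$.

By Young's inequality and (S.2), $\|v_{B^*}*v_B\|_2\le4^k(\#B)^{-1/2}$. By (S.1) and a union bound, there is an event of probability at least $1-1/n$ on which
$$[Z_{v_B}]\le V_B\quad\text{and}\quad[Z_{v_{B^*}*v_B}]\le V_B\qquad\text{for all }B\in\mathcal B.$$
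We work on this event. The definition of $b^*$ is uniform in $x$, so
$$[\mathbb E\hat M_{v_{B^*}*v_B}-\mathbb E\hat M_{v_B}]\le\|v_B\|_1b^*\le2^kb^*.$$
It follows that $D(B^*)\le2^kb^*$. Comparing both estimators with $\hat M_{v_{B^*}*v_{\hat B}}$ and using the definition of $\hat B$, we get
$$[\hat M_{v_{\hat B}}-\hat M_{v_{B^*}}]\le D(B^*)+2V_{\hat B}+D(\hat B)+2V_{B^*}\le2D(B^*)+4V_{B^*}.$$
Consequently,
$$[\hat M_{v_{\hat B}}-M_\oplus(X_T,\cdot)]\le\zeta:=C\Big\{h^\gamma+\sqrt{\log n/N_n(h)}\Big\}.$$

Put $\Delta:=d_{\mathbb M}(\hat m^{\rm ad},m_\oplus(X_T))$. Comparing $\hat m^{\rm ad}$ with a point of $\mathbb M_n$ within $1/n$ of the target gives
$$C_\oplus\Delta^2\le\zeta(\Delta+1/n)+2/n.$$
Thus $\Delta\le C(\zeta+n^{-1/2})\le C\zeta$. The complementary event adds at most $1/n$ to the squared error, which proves (3.1).

For the worst-case rate, take $h=\max\{(\log n/n)^{1/(2\gamma+d)},C(\tau/n)^{1/d}\}$ and use Lemma A.1(i). If $h>1$, the bound is trivial.

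### C.2 Lower bound

The term $(\tau/n)^{\gamma/d}$ comes from Theorem 3.2. For the other term, put $h:=(\log n/n)^{1/(2\gamma+d)}$ and $\mu:=n(h/\pi)^d$. Let $\Pi$ be the uniform law conditioned on $\#J_\omega\le2\mu$. This event has probability at least $1/2$ by Markov's inequality, so $\Pi(j\in J_\omega)\le2(h/\pi)^d$ for every $j\in J$.

The overlap $\Xi:=\#(J_\omega\cap J_{\omega'})$ therefore satisfies $0\le\Xi\le2\mu$ and $\mathbb E\,\Xi\le4\mu h^d$. By convexity and $h^{2\gamma}\mu\le\log n$,
$$\mathbb E\exp(4\kappa^2h^{2\gamma}\Xi)\le1+\frac{\mathbb E\,\Xi}{2\mu}\exp(8\kappa^2h^{2\gamma}\mu)\le1+2h^dn^{8\kappa^2}.$$
If $8\kappa^2<d/(2\gamma+d)$, the right side is at most $2$ for large $n$. Lemma A.4 gives the lower bound $ch^\gamma$. ∎
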